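# Near-Optimal Multi-Input Structures for Node Computations in Message Passing Algorithms: A Sharp Asymptotic Factor of 6/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node in a message passing algorithm computes $n$ outgoing messages, each from all but one of its $n$ incoming messages. We study structures that do this with units of at most $m$ inputs, whose costs are positive and nondecreasing in the number of inputs. Lu, He, and Tang found the lowest complexity of star-tree-based structures and argued heuristically that it is near-lowest among all structures. We prove that it is within a factor $6n/(5(n-2))$ of the true minimum, and that no asymptotic factor below $6/5$ holds for all $m$ and all costs. We also propose a larger class, called marked-tree-based structures, and optimize over it in $O(m^3n^2)$ time. When all units have the same cost, $m\ge4$ is fixed, and $n\to\infty$, we show that the minimum number of non-output units per incoming message lies between $1/((\sqrt m-1)^2+7)$ and $1/(\sqrt m-1)^2$. Marked trees achieve the upper bound, whereas star trees need $2/(m-1)$.

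## I. Introduction

Message passing underlies the decoding of low-density parity-check codes and many inference algorithms on graphs. Its basic step takes place at a single node, which receives $\mathbf x=(x_1,\ldots,x_n)$ and returns $\mathbf y=(y_1,\ldots,y_n)$, where $y_j$ combines all incoming messages except $x_j$. Each $y_j$ is computed by a tree, and sharing subtrees among these trees gives a *structure*. A unit with $k\le m$ inputs costs $c_k$, and the complexity of a structure is its total cost.

For $m=2$, the minimum number of units is $3n-6$. This was known for additive circuits (see [1] and the attribution in [2]), and He, Cai, and Zhou [3] characterized the structures attaining it. The tradeoff between complexity and latency for $m=2$ is studied in [3], [4].

For general $m$, Lu, He, and Tang [5] proposed star-tree-based structures and computed their lowest complexity [5, Theorem 1]. Their reasons for expecting this value to be near-lowest among all structures were the case $m=2$ and the full reuse of each unit. To our knowledge, no approximation guarantee for arbitrary costs has been published for $m>2$.

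In fact, star trees can be beaten. Let $n=6$, $m=4$, and $(c_2,c_3,c_4)=(10,15,18)$. Every star-tree-based structure then has complexity $120$. Now split the inputs into three pairs, and for each pair combine the four inputs outside it in one unit. Each output needs one further two-input unit, so the complexity is $3\cdot18+6\cdot10=114$.

In this paper, we determine how large this gap can be as $n$ grows. Our results concern complexity, with no constraint on latency.

- For any $0<c_2\le\cdots\le c_m$, we prove a lower bound for all structures. It shows that the best star-tree-based structure is within a factor $6n/(5(n-2))$ of optimal. For $c_k=(k-1)/(k+1)$, the ratio approaches $6/5$ as first $n$ and then $m$ tend to infinity (Theorem 2).
- We propose marked-tree-based structures, which include the star-tree-based ones, and compute their lowest complexity (Theorem 1). If $\kappa$ minimizes $(k+1)c_k/(k-1)$, this complexity is asymptotically within a factor $\min\{6/5,(\kappa+1)/(\kappa-1)\}$ of optimal (Theorem 2).
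- For equal costs and $m\ge4$, we give closely matching bounds on the number of units (Theorem 3). For large $m$ and $n\to\infty$, star trees use nearly twice as many non-output units as necessary.

The lower bounds borrow several ideas. Identifying inputs with outputs is due to Riis [6], and the use of acyclic sets to bound a dimension is standard in index coding [7]. Our weights extend the directed Caro–Wei bound [8] and resemble those of Alon, Kahn, and Seymour [9]. Bypassing nodes is a familiar reduction for feedback sets [10]. All the statements of this kind that we need are proved below.

Section II fixes notation, and Section III recalls the model. Section IV develops marked-tree-based structures. Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

Write $[i,j]=\{i,\ldots,j\}$ and $[j]=[1,j]$. Constants hidden in $O(1)$ may depend on $m$ and the costs, but not on $n$.

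If a directed graph has an edge $(u,v)$, then $u$ is an in-neighbor of $v$. A set of nodes is *acyclic* if it induces no directed cycle. The largest size of an acyclic set in $G$ is denoted by $\alpha(G)$.

A directed rooted tree (DRT) is a tree with all edges directed toward its root. In an undirected tree, each edge $\{u,v\}$ has two *arcs*, $(u,v)$ and $(v,u)$.

## III. Structures for Node Computation

Throughout, $n\ge3$, $m\ge2$, $X=\{x_1,\ldots,x_n\}$, and $Y=\{y_1,\ldots,y_n\}$. The complexity factors satisfy $0=c_1<c_2\le\cdots\le c_m$.

**Definition 1** ([5])**.** A *structure* is a directed acyclic graph $S$ with the following properties.

1. Its sources are $X$ and its sinks are $Y$.
2. Each $y_j$ and its ancestors form a DRT with leaf set $X\setminus\{x_j\}$.
3. Different nodes are roots of different subtrees.
4. Every node $v\notin X$ has in-degree $d(v)\in[2,m]$.

Its complexity is $c(S)=\sum_{v\notin X}c_{d(v)}$. The minimum over all structures is $C_{\min}(n)$.

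Nodes outside $X\cup Y$ are called *inner*, and $g(S)$ is their number. The *support* of a node is the set of inputs from which it is reachable. By property 2, the supports of the in-neighbors of $v$ partition the support of $v$, and there is at most one path between any two nodes.

A *star tree* is an undirected tree with leaf set $X$ and internal degrees in $[3,m+1]$. Its structure has one node for each arc. By [5, Lemmas 2 and 3], the lowest complexity of such a structure is

$$
C^{\rm star}_{\min}(n)=\min\Big\{\sum_i(t_i+2)c_{t_i+1}:\ t_i\in[m-1],\ \sum_it_i=n-2\Big\}.\tag{1}
$$

Our bounds are expressed through

$$
\theta=\min_{k\in[2,m]}\frac{k+1}{k-1}c_k,\qquad \lambda=\min_{k\in[2,m]}\Big(c_k+\frac\theta k\Big).
$$

Let $\kappa$ be any value of $k$ attaining $\theta$.

**Lemma 1.** We have $(n-2)\theta\le C^{\rm star}_{\min}(n)<n\theta$ and $\lambda\ge5\theta/6$.

*Proof.* Each term in (1) is at least $t_i\theta$, which gives the lower bound. Splitting $n-2$ into $z=\lceil(n-2)/(\kappa-1)\rceil$ parts of size at most $\kappa-1$ gives complexity at most
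$$(n-2+2z)c_\kappa\le(n-2)\theta+2c_\kappa<n\theta.$$
Finally, for every $k\in[2,m]$,

$$
c_k+\frac\theta k\ge\theta\Big(\frac{k-1}{k+1}+\frac1k\Big)=\theta\Big(\frac56+\frac{(k-2)(k-3)}{6k(k+1)}\Big)\ge\frac56\theta.\tag{2}
$$

∎

## IV. Marked-Tree-Based Structures

A star-tree-based structure computes a message on every arc of its tree. In this section, we allow some arcs to forward their operands without combining them. Section IV-A defines the resulting class, and Section IV-B minimizes its complexity.

### A. Marked Trees and Marked-Tree-Based Structures

Let $T$ be an undirected tree with leaf set $X$ and internal degrees at least $3$. Let $M$ be a set of *marked* arcs that includes both arcs of every edge at a leaf. For an arc $(u,v)$ with $u$ internal, define its operand set recursively by

$$
N(u,v)=\bigcup_{z\text{ adjacent to }u,\ z\ne v}N^*(z,u),\qquad
N^*(e)=\begin{cases}\{e\},&e\in M,\\ N(e),&e\notin M.\end{cases}
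$$

We call $|N^*(e)|$ the *width* of $e$.

**Definition 2.** The pair $(T,M)$ is a *marked tree* if $|N(e)|\le m$ for every marked arc $e$ leaving an internal node.

**Construction 1.** Given a marked tree, let $h(T,M)$ be the directed graph on $M$ in which $e$ has in-neighbor set $N(e)$. Label the arc leaving the leaf $x_j$ by $x_j$, and the arc entering it by $y_j$.

**Lemma 2.** The graph $h(T,M)$ is a structure.

*Proof.* Let $X(u,v)$ be the set of leaves on the $u$-side of $\{u,v\}$. By induction, the sets $X(e)$ with $e\in N(u,v)$ partition $X(u,v)$ into at least two parts. Hence a marked arc $e$ and its ancestors form a DRT with leaf set $X(e)$. Different arcs have different leaf sets, because $T$ has no node of degree two. Each marked arc reaches $y_j$ for every leaf $x_j$ toward which it points. The degree condition is Definition 2. ∎

We call these structures *marked-tree-based* and denote their lowest complexity by $C^{\rm mark}_{\min}(n)$. Marking every arc of a star tree recovers the construction of [5]. Therefore
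$$C_{\min}(n)\le C^{\rm mark}_{\min}(n)\le C^{\rm star}_{\min}(n).$$

### B. The Lowest Complexity of Marked-Tree-Based Structures

We first compute $C^{\rm mark}_{\min}(n)$ in Theorem 1. Lemmas 3 and 4 then give explicit upper bounds.

**Algorithm 1** (computation of $C^{\rm mark}_{\min}(n)$)**.** Unassigned entries are $\infty$.

1. Set $F(1,1,a)=c_a$ for $a\in[m]$.
2. For $s=2,\ldots,n-1$, compute the following three arrays in order, for $p\in[2,m]$ and $a\in[m]$. The first minimum is over positive integers.
$$
\begin{aligned}
J(s,p,a)&=\min_{s_1+s_2=s,\ p_1+p_2=p}\{F(s_1,p_1,a+p_2)+F(s_2,p_2,a+p_1)\},\\
F(s,p,a)&=\min\{J(s,p,a),\ c_a+J(s,p,1)\},\\
F(s,1,a)&=\min_{p\in[2,m]}\{c_p+F(s,p,a)\}.
\end{aligned}
$$
3. Return $F(n-1,1,1)$.

**Theorem 1.** Algorithm 1 returns $C^{\rm mark}_{\min}(n)$ using $O(m^3n^2)$ additions and comparisons.

*Proof.* A node of degree at least four can be split into two adjacent nodes of degree at least three. If both new arcs are unmarked, the structure is unchanged. We may thus assume that all internal degrees are three.

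Root the tree at $x_n$. A *branch* consists of an edge and everything below it. Suppose it has $s$ leaves, its top upward arc has width $p$, and its top downward arc has $a$ operands. For the edge at $x_n$, put $a=1$. Both $p$ and $a$ are at most $m$, since the operands of an unmarked arc are all passed to some marked arc.

The cost of the marked arcs in a branch depends on the rest of the tree only through $a$. The cost of the rest depends on the branch only through $p$. We show by induction that $F(s,p,a)$ is the least cost of a branch with these parameters.

A single leaf has $p=1$ and costs $c_a$. Otherwise there are two subbranches, with upward widths $p_1$ and $p_2$. If the top downward arc has width $b$, they receive $b+p_2$ and $b+p_1$ operands, respectively. This gives $J$. The top downward arc is either unmarked, with $b=a$, or marked at cost $c_a$, with $b=1$. The top upward arc is either unmarked, with width $p_1+p_2$, or marked at cost $c_{p_1+p_2}$, with width one. These choices give the two formulas for $F$.

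The whole tree has parameters $(n-1,1,1)$. There are $O(m^2n)$ entries, each requiring $O(mn)$ operations. ∎

An optimal marked tree is recovered by backtracking.

Two marked trees can be *glued*: remove one leaf from each, join the two former neighbors, and mark both new arcs. These arcs replace the two removed outputs and have the same degrees. Thus both the complexity and the quantity $n-2$ are additive under gluing. In particular, one leaf can always be added at cost $3c_2$.

**Lemma 3.** We have $C^{\rm mark}_{\min}(n)\le\frac{\kappa+1}{\kappa-1}\lambda n+O(1)$.

*Proof.* Let $k$ attain $\lambda$. If $2k\ge\kappa+1$, then (2) gives
$$\lambda\ge\theta\Big(1-\frac1k\Big)\ge\theta\,\frac{\kappa-1}{\kappa+1},$$
and Lemma 1 suffices.

Otherwise $q=\lfloor\kappa/k\rfloor+1\ge3$. Take a center with $q$ neighbors, each carrying $k$ leaves. Mark the arcs leaving the center, but not those entering it. The structure has $qk$ outputs of degree $k$ and $q$ inner nodes of degree $(q-1)k\le\kappa$. Since $c_\kappa\le\theta$, its complexity is at most $qk\lambda$.

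Glue $\lfloor(n-2)/(qk-2)\rfloor$ copies and add the remaining leaves one at a time. The result follows from $qk\ge\kappa+1$. ∎

**Lemma 4.** If $m\ge4$ and $c_2=\cdots=c_m=1$, then $C^{\rm mark}_{\min}(n)\le n+n/(\sqrt m-1)^2+O(1)$.

*Proof.* Put $a=\lfloor\sqrt m\rfloor$, so that $2\le a\le m/2$. Take a sequence of $t$ nodes, called hubs. Each has $a+1$ neighbors, called collectors. Consecutive hubs share one collector, and all collectors are otherwise distinct. Attach $m+1-ia$ leaves to each collector adjacent to $i\in\{1,2\}$ hubs. Mark the arcs entering hubs, but not those leaving them.

An arc leaving a hub has width $a$. Hence outputs have degree $m$, and the $t(a+1)$ inner nodes have degree $m+1-a$. There are $ta+1$ collectors, so the number of leaves is
$$(ta+1)(m+1)-ta(a+1)=m+1+ta(m-a).$$
With $b=a+1\in(\sqrt m,\sqrt m+1]$, we have

$$
\frac{a(m-a)}{a+1}=m+2-2\sqrt m-\frac{(b-\sqrt m)^2+1}{b}\ge(\sqrt m-1)^2.
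$$

Choose the largest $t$ giving at most $n$ leaves, and add the remaining $O(1)$ leaves one at a time. ∎

## V. General Structures

This section proves lower bounds for all structures. Section V-A turns a structure into a directed graph whose acyclic sets are small. Section V-B bounds the largest acyclic set from below in terms of degrees. Section V-C combines the two bounds, and Section V-D treats equal complexity factors.

### A. Structures and Admissible Graphs

Consider a directed graph, possibly with parallel edges, in which each node is *active*, *passive*, or *plain*, and each edge is *ordinary* or *special*. Let $\delta(v)$ count the ordinary edges entering $v$. A *feedback edge* is an ordinary edge leaving an active node.

**Definition 3.** Such a graph $G$ is *admissible* if the following hold.

- (A1) No special edge has a plain endpoint. Each node has at most one entering special edge, whose tail is called its *parent*.
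- (A2) No ordinary edge leaves a passive node.
- (A3) Every directed cycle contains at least two feedback edges. In particular, there are no loops.
- (A4) From a plain node to any node, there is at most one path without feedback edges.
- (A5) Every active node with a passive parent has $\delta\ge1$.

Its weight is $w(G)=\sum_vw(v)$, where

$$
w(v)=\begin{cases}1/(\delta(v)+1),&v\text{ active},\\ 2/(\delta(v)+2),&v\text{ passive},\\ \min\{1,\,2/(\delta(v)+1)\},&v\text{ plain}.\end{cases}
$$

**Construction 2.** Given a structure $S$, delete $x_n$ and $y_n$. For each $j<n$, identify $x_j$ and $y_j$ as one active node. Make an inner node passive if its support contains $x_n$, and plain otherwise. Make an edge special exactly when it leaves a passive node. Call the result $G(S)$.

We also use *balanced assignments*. These give real values to the inputs with $x_n=0$ and $\sum_jx_j=0$, and give every other node of $S$ the sum of the values of its in-neighbors. They form a vector space of dimension $n-2$, and each satisfies $y_j=-x_j$.

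**Lemma 5.** The graph $G(S)$ is admissible, $\alpha(G(S))\le g(S)+1$, and

$$
w(G(S))=\sum_{j<n}\frac1{d(y_j)}+\sum_{v\text{ inner}}\frac2{d(v)+1}.
$$

*Proof.* A non-input node whose support contains $x_n$ has exactly one in-neighbor whose support contains $x_n$. The corresponding edge is either special or deleted. Thus $\delta=d-1\ge1$ at active and passive nodes, while $\delta=d$ at plain nodes. This gives the weight formula, (A1), and (A5). Property (A2) holds by construction.

Since $S$ is acyclic and has no path from $x_j$ to $y_j$, every cycle of $G(S)$ visits at least two active nodes. This gives (A3). Uniqueness of paths in $S$ gives (A4).

Let $H$ be acyclic. In a balanced assignment, give the $j$-th active node the value $x_j$. Every value in $G(S)$ is then, up to sign, the sum of the values of the in-neighbors. If all values outside $H$ vanish, then so do those in $H$, by induction along a topological order. Hence at least $n-2$ of the $n-1+g(S)$ nodes lie outside $H$. ∎

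### B. Acyclic Sets of Admissible Graphs

The proof of Lemma 6 uses three operations.

*Deletion.* Remove a node, or remove an ordinary edge that is parallel to another edge. This preserves (A1)–(A4) and does not increase $\alpha$.

*Activation.* Make a passive node $p$ active. This preserves (A1)–(A4) and $\alpha$, and lowers the weight by
$$\ell(p)=\frac{\delta(p)}{(\delta(p)+1)(\delta(p)+2)}\le\frac16.$$
A violation of (A5) is *repaired* by activating the parent, and repeating if that parent now violates (A5). Only the last node activated can have $\delta>0$. Thus each violation costs at most $1/6$ to repair.

*Bypass.* In an admissible graph, let $v$ be plain or have $\delta(v)=0$. Remove $v$, and for each pair of edges $(u,v),(v,z)$, add an edge $(u,z)$ of the same kind as $(v,z)$. Adding $v$ to an acyclic set of the new graph gives an acyclic set of the old one. Hence $\alpha$ drops by at least one.

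A bypass preserves (A1) and (A2). Here we use that if $v$ is active, its parent, if any, is active by (A5). A new edge counts as many feedback edges as the two edges it replaces. Lifting walks to the old graph therefore proves (A3) and (A4). Unless $v$ is plain with $\delta(v)=0$, property (A5) is also preserved: no $\delta$ decreases, and a child of $v$ acquires a passive parent only if $v$ was passive.

**Lemma 6.** Every admissible graph satisfies $\alpha(G)\ge w(G)$.

*Proof.* Take a counterexample with the fewest nodes and, subject to that, the fewest edges. It is nonempty.

Suppose a sequence of operations containing $s$ bypasses produces a smaller admissible graph $G'$. Then $\alpha(G)\ge\alpha(G')+s\ge w(G')+s$. So the *profit* $w(G')+s-w(G)$ of every such sequence is negative.

*Step 1: Small degrees.* There are no parallel ordinary edges, since deleting one has nonnegative profit.

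No node has weight $1$, since bypassing it has nonnegative profit. This needs a check only for a plain node with $\delta=0$. In that case, each active node whose $\delta$ falls to zero gains $1/2$, which pays for its repair.

Thus $\delta\ge1$ everywhere, $\delta\ge2$ at plain nodes, and $w\le2/3$ everywhere.

Let $\gamma(z)$ be the increase in $w(z)$ when $\delta(z)$ drops by one. Directly from the weights,

$$
\delta(z)\gamma(z)=\begin{cases}2\ell(z),&z\text{ passive},\\ w(z),&\text{otherwise}.\end{cases}
$$

By convexity, raising $\delta(z)$ by $e$ loses at most $e\gamma(z)$, and lowering it by $e$ gains at least $e\gamma(z)$. The only exception is a plain node lowered from $2$ to $0$. Indeed, a plain node lowered from $\delta\ge3$ to $0$ gains $(\delta-1)/(\delta+1)\ge2/(\delta+1)$.

Say that $v$ *feeds* $z$ if $(v,z)$ is an ordinary edge. Let $\Gamma(v)$ be the sum of $\gamma(z)$ over the nodes fed by $v$. Summing over ordinary edges gives

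$$
\sum_{v\text{ not passive}}\big(\Gamma(v)-w(v)\big)=\sum_{p\text{ passive}}2\ell(p).\tag{3}
$$

The remaining steps show that the left side is smaller than the right side.

*Step 2: Deleting one node.* Call an active node with $\delta=1$ *critical*. Such a node has $w=\gamma=1/2$.

Suppose a nonpassive node $v$ feeds $r$ critical nodes. Deleting $v$ and repairing has profit at least
$$\Gamma(v)-w(v)-\frac r6\ge\frac r3-\frac23.$$
Hence $r\le1$. When $r=1$, denote the critical node by $v^+$.

For a passive node $p$, let $U_p$ be the set of nodes $v$ such that $v^+$ exists and has parent $p$. These sets are disjoint. Deleting a nonpassive node outside all of them needs no repair, so

$$
\Gamma(v)<w(v)\qquad\text{for every nonpassive }v\notin\textstyle\bigcup_pU_p.\tag{4}
$$

For $v\in U_p$, put $\Gamma'(v)=\Gamma(v)-1/2$. The deletion above shows that

$$
0\le\Gamma'(v)<w(v)-\frac13.\tag{5}
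$$

Thus $v$ is critical, or plain with $\delta(v)\le4$.

If $v$ were plain with $\delta(v)=4$, then $\Gamma'(v)<1/15$. Bypassing $v$ raises $\delta$ by three at each node it feeds, so the profit would be at least
$$1-\frac25-\Big(\frac12-\frac15\Big)-3\Gamma'(v)>0.$$
Therefore $U_p$ consists of critical nodes and plain nodes with $\delta\in\{2,3\}$.

Plain nodes with $\delta=2$ and $\delta=3$ have $\gamma=1/3$ and $\gamma=1/6$, respectively. So (5) has two further consequences:

- (a) No member of $U_p$ feeds a plain node with $\delta=2$.
- (b) A member of $U_p$ that feeds a plain node with $\delta=3$ is itself plain with $\delta=2$.

*Step 3: Edges inside $U_p$.* Suppose that $v$ and $v^+$ both lie in $U_p$, and let $z=(v^+)^+$. We claim that $z=v$.

Otherwise, delete $v$ and repair, which activates $p$. Then bypass $v^+$. The only ordinary edge entering $z$ is now parallel to the special edge $(p,z)$, so delete it. The result is admissible because $p$ is active. Each of $v^+$ and $z$ contributes $1/2$ to the profit, which is therefore at least $1-2/3-1/6>0$. This proves the claim.

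It follows that an ordinary edge from $U_p$ to a critical node of $U_p$ occurs only between two critical nodes that feed each other. Call such nodes *twins*. Twin pairs are disjoint, and both twins have parent $p$.

Let $W$ be the set of the other critical nodes of $U_p$. Define two subsets of $U_p$:

- $U^1$ contains $W$, the plain nodes with $\delta=2$, and one node from each twin pair.
- $U^2$ contains $W$, the plain nodes with $\delta=3$, and the remaining twins.

By the claim, (a), and (b), neither set spans an ordinary edge.

Moreover, among the members of $U_p$, only those in $W$ can feed $p$. A twin feeding $p$ would violate (A3). A plain node $v$ feeding $p$ would violate (A4), through the paths $(v,v^+)$ and $(v,p,v^+)$.

*Step 4: Deleting a set.* Let $U$ be $U^1$ or $U^2$. Delete $U$, activate $p$, and repair. Write $e(z)$ for the number of ordinary edges from $U$ to $z$. All quantities below refer to the original graph.

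By (a) and convexity, each surviving $z\ne p$ gains at least $e(z)\gamma(z)$ before the repairs. Critical nodes fed by $U$ need no repair, since their parent is $p$. An active node with $e(z)=\delta(z)\ge2$ gains a further $(\delta(z)-1)/(\delta(z)+1)\ge1/3$, which pays for its repair.

It remains to consider $p$. Put $\delta=\delta(p)$ and $e=e(p)$. If $e<\delta$, then $p$ needs no repair, and its weight changes by

$$
\frac1{\delta-e+1}-\frac2{\delta+2}=\frac{e}{(\delta-e+1)(\delta+1)}-\ell(p)\ge\frac{e\gamma(p)}2-\ell(p).
$$

If $e=\delta$, the last expression is zero, while $p$ gains at least $1/3$ and its repair costs at most $1/6$.

Since $U$ spans no ordinary edge, the total profit is at least

$$
\sum_{v\in U}\big(\Gamma(v)-w(v)\big)-\frac{e(p)\gamma(p)}2-\ell(p).\tag{6}
$$

Hence (6) is negative. This also holds for empty $U$, because $\ell(p)>0$.

Now add (6) for $U^1$ and $U^2$. Each $v\in U_p\setminus W$ contributes exactly $\Gamma(v)-w(v)$. For $v\in W$, we have $\Gamma(v)-w(v)=\Gamma'(v)$. Such a node contributes $2\Gamma'(v)$ if it does not feed $p$. If it does, it contributes $2\Gamma'(v)-\gamma(p)$, and $\Gamma'(v)\ge\gamma(p)$. In both cases it contributes at least $\Gamma(v)-w(v)$. Therefore

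$$
\sum_{v\in U_p}\big(\Gamma(v)-w(v)\big)<2\ell(p)
$$

for every passive $p$. Together with (4), this contradicts (3). ∎

### C. The Lowest Complexity for Arbitrary Complexity Factors

Lemmas 5 and 6 give $w(G(S))\le g(S)+1$. Equivalently, every structure satisfies

$$
\sum_{v\text{ inner}}\frac{d(v)-1}{d(v)+1}\ \ge\ \sum_{j<n}\frac1{d(y_j)}-1.\tag{7}
$$

This inequality yields the main result.

**Theorem 2.** For all $m\ge2$, $n\ge3$, and $0<c_2\le\cdots\le c_m$,

$$
C_{\min}(n)\ge(n-2)\lambda\ge\frac56(n-2)\theta.
$$

Moreover:

1. Star trees satisfy
$$C^{\rm star}_{\min}(n)<\frac{6n}{5(n-2)}\,C_{\min}(n).$$
2. For fixed $m$ and fixed factors, marked trees satisfy
$$\limsup_{n\to\infty}\frac{C^{\rm mark}_{\min}(n)}{C_{\min}(n)}\le\min\Big\{\frac65,\frac{\kappa+1}{\kappa-1}\Big\}.$$
3. For $c_k=(k-1)/(k+1)$,
$$\liminf_{n\to\infty}\frac{C^{\rm star}_{\min}(n)}{C_{\min}(n)}\ge\frac65\cdot\frac{m-1}{m+1}.$$
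Thus $6/5$ is the smallest asymptotic factor for star trees that is valid for all $m$ and all complexity factors.

*Proof.* Apply $c_k\ge\theta(k-1)/(k+1)$ to the inner nodes and to $y_n$. By (7),

$$
c(S)\ge\frac\theta3+\sum_{j<n}\Big(c_{d(y_j)}+\frac\theta{d(y_j)}\Big)-\theta\ge(n-1)\lambda-\frac{2\theta}3\ge(n-2)\lambda.
$$

The last step uses $\lambda\ge5\theta/6$ from Lemma 1. Part 1 now follows from Lemma 1, and part 2 follows from part 1 and Lemma 3.

For the factors in part 3, we have $\theta=1$ and $\lambda=5/6$, and we may take $\kappa=m$. Equation (1) gives $C^{\rm star}_{\min}(n)=n-2$. Lemma 3 gives $C_{\min}(n)\le\frac56\cdot\frac{m+1}{m-1}\,n+O(1)$. ∎

For the factors in part 3, the asymptotic ratio of star trees tends to $6/5$ as $m$ grows, while that of marked trees tends to $1$.

### D. The Lowest Complexity for Equal Complexity Factors

When $c_2=\cdots=c_m=1$, we have $c(S)=n+g(S)$, so only the number of inner nodes matters. By (1), the best star tree has
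$$2\Big\lceil\frac{n-2}{m-1}\Big\rceil-2$$
inner nodes. The next theorem shows that, for large $m$ and $n\to\infty$, about half as many are necessary and sufficient.

**Theorem 3.** If $m\ge4$ and $c_2=\cdots=c_m=1$, then

$$
n+\frac{n-m-1}{(\sqrt m-1)^2+7}\le C_{\min}(n)\le C^{\rm mark}_{\min}(n)\le n+\frac n{(\sqrt m-1)^2}+O(1).
$$

*Proof.* The upper bound is Lemma 4. For the lower bound, we may assume $n>m+1$. Fix a structure $S$, and put $g=g(S)$ and $r=\sqrt m$.

Let $U$ be the set of inner nodes in the DRT of $y_n$, and let $V=U\cup\{x_1,\ldots,x_{n-1}\}$. This DRT has $n-1$ leaves, so

$$
|U|\ge\frac{n-m-1}{m-1}>0.\tag{8}
$$

Consider the balanced assignments that vanish at all inner nodes outside $U$. Their restrictions to $V$ form a subspace of $\mathbb R^V$ of dimension at least $n-2-(g-|U|)$. Let $K$ be its orthogonal complement, and let $P$ be the orthogonal projection onto $K$. Then
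$$\operatorname{tr}P=\dim K\le g+1.$$

We use two kinds of vectors in $K$. Write $\mathbf e_v$ for the unit vectors and $v\to u$ for an edge of $S$.

First, for $u\in U$, the vector $\mathbf e_u-\sum_{v\to u}\mathbf e_v$ lies in $K$ and is fixed by $P$. Its $u$-coordinate gives

$$
\sum_{v\to u}P_{uv}=P_{uu}-1.\tag{9}
$$

Second, for $x=x_j$ with $j<n$, the identity $y_j=-x_j$ shows that
$$\mathbf z=\mathbf e_x+\sum_{v\in V,\ v\to y_j}\mathbf e_v\in K.$$
The in-neighbor of $y_j$ whose support contains $x_n$ is not in $V$, so $\|\mathbf z\|^2\le m$. If $x\to u$ with $u\in U$, then neither $x$ nor $u$ is an in-neighbor of $y_j$. Hence $\langle\mathbf z,P(\mathbf e_x+\mu\mathbf e_u)\rangle=1$ for every real $\mu$. The Cauchy–Schwarz inequality gives

$$
P_{xx}+2\mu P_{ux}+\mu^2P_{uu}\ge\frac1m.\tag{10}
$$

The same argument without $u$ gives $P_{xx}\ge1/m$ for every input $x\in V$.

For an inner node $v\to u$, expanding $r^{-1}\|P(\mathbf e_v+r\mu\mathbf e_u)\|^2\ge0$ gives

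$$
\frac1rP_{vv}+2\mu P_{uv}+r\mu^2P_{uu}\ge0.\tag{11}
$$

Suppose $u\in U$ has $k_u$ inputs and $b_u$ inner nodes as in-neighbors. Then $k_u+rb_u\le m+(r-1)b_u$. For $b\ge0$, let

$$
\mu(b)=\frac{1-1/r}{1+\sqrt{1+(1-1/r)(m+(r-1)b)}},
$$

which is the positive root of $2\mu+(m+(r-1)b)\mu^2=1-1/r$. Sum (10) and (11) over the in-neighbors of $u$, with $\mu=\mu(b_u)$, and apply (9). This yields

$$
\frac{k_u}m+2\mu(b_u)\le\sum_{x\in X,\ x\to u}P_{xx}+\frac1r\sum_{v\in U,\ v\to u}P_{vv}+\Big(1-\frac1r\Big)P_{uu}.
$$

Sum over $u\in U$, and add $1/m\le P_{xx}$ for each input $x\to y_n$. Each node of $V$ has exactly one outgoing edge in the DRT. Thus every diagonal entry of $P$, which is nonnegative, has coefficient at most one. We obtain

$$
\frac{n-1}m+2\sum_{u\in U}\mu(b_u)\le g+1.\tag{12}
$$

The function $\mu(b)$ is decreasing and convex, since its reciprocal is positive, increasing, and concave. Also, $\sum_ub_u\le|U|$. Jensen's inequality therefore gives $\sum_u\mu(b_u)\ge|U|\mu(1)$.

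At $b=1$, the expression under the square root is $r^2-1+1/r\le r^2$. Hence $\mu(1)\ge(r-1)/(r(r+1))$. Substituting this and (8) into (12) gives

$$
g\ge(n-m-1)\Big(\frac1{r^2}+\frac2{r(r+1)^2}\Big)\ge\frac{n-m-1}{r^2-2r+8}.
$$

The last inequality follows from $(r^2+4r+1)(r^2-2r+8)=r^2(r+1)^2+30r+8$. Since $r^2-2r+8=(\sqrt m-1)^2+7$, the proof is complete. ∎

## VI. Conclusion

We have compared the star-tree optimum of [5] with the optimum over all multi-input structures. Over all $m$ and all positive nondecreasing complexity factors, the supremum of their asymptotic ratio is exactly $6/5$. Marked-tree-based structures can be optimized in polynomial time and are never worse than star trees. Their asymptotic ratio tends to one as $\kappa$ grows. For equal factors and $n\to\infty$, the minimum number of inner nodes per input is $1/m+2/m^{3/2}+O(1/m^2)$, with an absolute implied constant.

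The exact value of $C_{\min}(n)$ for general $m\ge3$ remains open, as does the worst ratio for each fixed $m\ge3$.
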